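\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,natbib}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Epop{\mathbb{E}_{\rm pop}}
\def\Var{\mathop{\rm Var}\nolimits}
\def\artanh{\mathop{\rm artanh}\nolimits}
\def\1{\mathbf{1}}
\def\rset{\mathbb{R}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Heritability of diseases in case-control studies without the Gaussian assumption: consistent estimation and optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heritability of a disease is the share of the variance of an unobserved liability that is due to genetic factors. The usual estimators for case-control studies assume that the environmental part of the liability is Gaussian, and they are inconsistent when it is not. We determine what can be learned when this distribution is unknown. With $n$ individuals and a proportional number $N$ of markers, we give an explicit estimator which is consistent for every environmental distribution with finite variance. Our main result is the exact exponent of the minimax rate near the Gaussian model, for Gaussian genotypes. The rate is $n^{-\gamma+o(1)}$, where $\gamma$ is an explicit function of the heritability and of the share $R$ of the liability variance explained by the best polygenic score that the study can produce. The parametric rate is attainable when $R>1/2$ and unattainable when $R<1/2$. We also show that uniformly consistent estimation is possible if and only if $n\ge N^{1-o(1)}$, whereas $n\gg\sqrt N$ is enough under normality.
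\end{abstract}

\section{Introduction}

Geneticists measure the genetic component of a disease by its heritability on the liability scale. In the model of \citet{falconer}, each individual has a liability, which is the sum of a genetic and an environmental term, and is affected when it exceeds a threshold. The heritability is the proportion of the variance of the liability that comes from the genetic term.

For a rare disease, the data usually come from a study in which cases are oversampled. \citet{lee} fitted a linear mixed model to the disease status and rescaled the result. \citet{golan} found this procedure to be biased and introduced a moment method, now called PCGC regression. \citet{bonnet} gave it a theoretical basis by proving its consistency when the number $n$ of individuals is proportional to the number $N$ of markers. Since then, \citet{weissbrod} have developed likelihood methods, and \citet{chen} have obtained $\sqrt n$-consistent, asymptotically normal estimators of the signal strength in generalized linear models with a known link.

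All these methods take the law of the environmental term as known. The genetic term is a sum of many small contributions, so its normality has a justification. The environmental term may be driven by a few exposures. In family studies, departures from normality are known to cause large biases \citep{benchek}. \citet{bonnet} left open both the removal of the Gaussian assumption on the random effects and the construction of confidence intervals. In this paper we remove the assumption, and we find what this costs in accuracy, and hence in the length of confidence intervals.

Two lines of work are close to this question. In econometrics, the moments of the latent error of a binary response are recovered from an \emph{observed} continuous regressor \citep{lewbel}. The attainable rate depends on whether the regressor has heavier tails than the error \citep{khan,tan}. Here the natural regressor is the genetic value, which cannot be estimated consistently when $n/N$ is bounded. In that regime, \citet{bellec} estimates the correlation between a fitted index and the true one without knowing the link. \citet{sawaya} then estimate the link by deconvolution, on compact intervals and at a logarithmic rate. Their result does not give the variance of the latent error. To our knowledge, no minimax rate was known for this variance in the proportional regime.

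We prove three results. First, an explicit estimator is consistent whatever the law of the environment, for discrete genotypes and non-Gaussian genetic effects. Second, for Gaussian genotypes, the minimax rate near the Gaussian model is $n^{-\gamma+o(1)}$, with $\gamma$ given in Equation \eqref{eq:gamma}. This is our main result. The exponent depends on the ratio $n/N$, on the prevalence and on the proportion of cases, through the accuracy of the best polygenic score. Third, the number of individuals needed for consistency is $N^{1-o(1)}$. The main difficulty is the lower bound on the rate, which must hold for estimators that use the $n\times N$ genotype matrix in an arbitrary way. We obtain it from a general inequality for the Fisher information of mixtures (Lemma \ref{lem:info}), which we have not seen elsewhere.

Section \ref{sec:model} sets out the model and Section \ref{sec:estimator} the estimator. Consistency is treated in Section \ref{sec:consistency} and the optimal rate in Section \ref{sec:rate}. Values of the exponent are tabulated in Section \ref{sec:num}. A discussion follows in Section \ref{sec:discussion}, and the proofs occupy Section \ref{sec:proofs} and the Appendix.

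\section{Model and definitions}
\label{sec:model}

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $|\cdot|$ for the Euclidean norm. The letter $\xi$ denotes a standard Gaussian variable independent of everything else. Positive constants $c$, $C$ do not depend on $n$ or $N$ and may change from line to line.

\subsection{Liability model}

An individual has a genotype $Z\in\rset^N$, standardized in the population so that $\Epop Z=0$ and $\Epop ZZ'={\rm Id}$. The liability and the disease status are
$$l=Z\cdot u+e,\qquad Y=\1_{\{l>\tau\}},$$
where $e$ is independent of $Z$ and has a finite variance. The effects $u\neq0$, the threshold $\tau$ and the law of $e$ are unknown. If the effects are random, we condition on them. Put $v=u/|u|$ and $T=(\tau-e)/|u|$, and let $G$ denote both the law of $T$ and its distribution function. The status and the heritability $\Var(Z\cdot u)/\Var(l)$ are then
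\begin{equation}
Y=\1_{\{Z\cdot v>T\}},\qquad \eta(G)=\frac1{1+\Var(T)}.
\label{eq:model}
\end{equation}
As usual, the prevalence $K=\Epop Y$ is known. We set $t=\Phi^{-1}(1-K)$.

\subsection{Case control study}

Let $P\in(0,1)$ be the expected proportion of cases in the study. We observe $n$ independent selected individuals $(Z_i,Y_i)$, whose law is given by
\begin{equation}
\E f(Z_i,Y_i)=\Epop[\pi(Y)f(Z,Y)],\qquad \pi(1)=\frac PK,\quad \pi(0)=\frac{1-P}{1-K}.
\label{eq:sampling}
\end{equation}
When $P\ge K$, this is the result of keeping every case and keeping each control with probability $\pi(0)/\pi(1)$, as in \citet{golan} and \citet{bonnet}. We write $D_k$ for the first $k$ observations.

\section{Heritability estimator}
\label{sec:estimator}

\subsection{Method of \citet{golan}}

Let $\tilde Z_i=(Y_i-K)Z_i/\pi(Y_i)$, whose expectation is $b=\Epop[YZ]$. With our standardization, and before truncation to $[0,1]$, the PCGC estimator is
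$$\hat\eta_{\rm PCGC}=\frac{N\sum_{i\ne j}\tilde Z_i\cdot\tilde Z_j}{\phi(t)^2\sum_{i\neq j}(Z_i\cdot Z_j)^2}.$$
It estimates $|b|^2/\phi(t)^2$. For Gaussian genotypes,
\begin{equation}
b=b_0v,\qquad\text{where } b_0=\E\phi(T).
\label{eq:b0}
\end{equation}
If $T$ is also Gaussian, then $b_0^2=\eta(G)\phi(t)^2$. For other laws this relation fails in general.

\subsection{Our method}

We build a polygenic score on one part of the sample and use it as a regressor on another. Split the individuals into disjoint groups $I_1,\dots,I_4$ of size $\lfloor n/4\rfloor$, and let $\hat b_j$ be the average of $\tilde Z_i$ over $I_j$. Define
\begin{equation}
\hat v=\frac{\hat b_1}{|\hat b_1|},\qquad S_i=Z_i\cdot\hat v\quad(i\in I_4),\qquad \hat\omega=\frac{\hat v\cdot\hat b_2}{|\hat b_2\cdot\hat b_3|^{1/2}},
\label{eq:score}
\end{equation}
with an arbitrary value when a denominator vanishes. Here $\hat\omega$ estimates the correlation $\omega=\hat v\cdot v$ between the score and the genetic value.

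Suppose that the genotypes are Gaussian and $\omega>0$. A new individual from the population has a score $S\sim\mathcal N(0,1)$, and $Z\cdot v=\omega S+\sqrt{1-\omega^2}\,\xi$. Hence
\begin{equation}
Y=\1_{\{S>U\}},\qquad U=\frac{T-\sqrt{1-\omega^2}\,\xi}{\omega},\qquad \frac1{\eta(G)}=\omega^2\,(1+\Var U),
\label{eq:U}
\end{equation}
with $U$ independent of $S$. Only two moments of $U$ are needed, so no deconvolution is required. Following \citet{lewbel}, we estimate $\E f(U)$ by
$$\hat\Lambda(f)=f(0)+\frac1{|I_4|}\sum_{i\in I_4}\frac{f'(S_i)\,(\1_{\{S_i>0\}}-Y_i)}{\pi(Y_i)\,\phi(S_i)}.$$
Let $f_n(x)$ be the projection of $x$ on $[-(\log n)^{1/4},(\log n)^{1/4}]$. Our estimator is
\begin{equation}
\hat\eta=\Big[\hat\omega^2\big(1+\hat\Lambda(f_n^2)-\hat\Lambda(f_n)^2\big)\vee1\Big]^{-1}.
\label{eq:estimator}
\end{equation}
It is computed in $O(nN)$ operations.

\section{Consistency of the heritability estimator $\hat\eta$}
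\label{sec:consistency}

\begin{assumption}
\label{hyp1}
In the population, the coordinates of $Z$ are independent and have uniformly bounded fourth moments.
\end{assumption}

\begin{assumption}
\label{hyp2}
There exists $\alpha>0$ such that $\|v\|_\infty\le N^{-\alpha}$. The law $G$ may depend on $N$, provided that $T^2$ is uniformly integrable.
\end{assumption}

Assumption \ref{hyp1} covers binomial genotypes with allele frequencies bounded away from $0$ and $1$. Assumption \ref{hyp2} covers any fixed $G$ with a finite variance. Its condition on $v$ holds with probability tending to one for independent and identically distributed effects with a moment of order larger than two.

\begin{theorem}
\label{th:consistency}
Suppose that Assumptions \ref{hyp1} and \ref{hyp2} hold, and that $n,N\to\infty$ with $n/N\to a\in(0,\infty)$. Then
$$\hat\eta=\eta(G)+o_p(1),\qquad\text{while}\qquad \hat\eta_{\rm PCGC}=\frac{(\E\phi(T))^2}{\phi(t)^2}+o_p(1).$$
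\end{theorem}

The two limits can be far apart. Let $T$ equal $x_0$ with probability $1-p$, and $x_0\pm s/\sqrt p$ with probability $p/2$ each. The heritability is $1/(1+s^2)$, which is arbitrary, but the limit of PCGC tends to $1$ as $p\to0$.

Three lemmas are used to prove Theorem \ref{th:consistency}.

\begin{lemma}
\label{lem:moments}
Suppose that each group contains at least $cn$ individuals. For any unit vector $h$ independent of group $I_j$,
$$\E(h\cdot(\hat b_j-b))^2\le\frac Cn,\qquad \E|\hat b_j-b|^2\le\frac{CN}n,\qquad \E(\hat b_2\cdot\hat b_3-|b|^2)^2\le C\Big(\frac1n+\frac N{n^2}\Big).$$
\end{lemma}

\begin{lemma}
\label{lem:lewbel}
Suppose that the genotypes are Gaussian, and fix a unit vector $\hat v$ with $\omega>0$. Let $f:\rset\to\mathbb C$ be locally absolutely continuous, with
$$V(f)=\int\frac{|f'(x)|^2}{\phi(x)}\,\P(|U|\ge|x|)\,dx<\infty.$$
Then $\hat\Lambda(f)$ has expectation $\E f(U)$ and variance at most $CV(f)/|I_4|$.
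\end{lemma}

\begin{lemma}
\label{lem:clt}
Under Assumption \ref{hyp1}, let $h,h'$ be unit vectors whose coordinates are at most $\delta$ in absolute value. The joint distribution function of $(Z\cdot h,Z\cdot h')$ in the population differs from its value for Gaussian genotypes by at most $C\delta^{1/4}$. If Assumption \ref{hyp2} also holds, then $\|b\|_\infty\le CN^{-\alpha/4}$ and $|b-b_0v|\to0$.
\end{lemma}

These lemmas and the theorem are proved in Section \ref{sec:proof1}.

\section{Optimal rate of convergence}
\label{sec:rate}

The whole of this section is under the following assumption.

\begin{assumption}
\label{hyp3}
In the population, $Z\sim\mathcal N(0,{\rm Id})$. The numbers $K\in(0,1/2]$ and $P\in[K,1)$ are fixed.
\end{assumption}

Since $v$ will range over the whole unit sphere, Gaussian genotypes with any known invertible covariance reduce to this case by whitening. Fix $\eta^\star\in(0,1)$. The Gaussian model with heritability $\eta^\star$ and prevalence $K$ is
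$$G_0=\mathcal N(\mu,s^2),\qquad \mu=t/\sqrt{\eta^\star},\qquad s^2=(1-\eta^\star)/\eta^\star.$$
For $\eps\in(0,1)$, we consider the laws with the same prevalence whose density is within a factor $1\pm\eps$ of the Gaussian one, and the corresponding minimax risk:
$$\mathcal G_\eps=\Big\{G:\ \Big|\frac{dG}{dG_0}-1\Big|\le\eps,\ \int G(x)\phi(x)\,dx=K\Big\},$$
$$\mathcal R_n(\eps)=\inf_{\tilde\eta}\ \sup_{G\in\mathcal G_\eps,\ |v|=1}\E_{v,G}|\tilde\eta-\eta(G)|.$$
The infimum is over all estimators based on $D_n$.

\subsection{Accuracy of the best polygenic score}

Let $H=\phi/(1-\Phi)$, and consider the equation
\begin{equation}
\frac{R\sqrt{1-R}}{\eta^\star-R}=a\,\eta^\star\phi(t)\,\E\big[\pi(1)H(X)+\pi(0)H(-X)\big],\qquad X=t\sqrt{1-R}+\sqrt R\,\xi.
\label{eq:R}
\end{equation}

\begin{prop}
\label{prop:score}
Equation \eqref{eq:R} has a unique solution $R\in(0,\eta^\star)$. It increases continuously from $0$ to $\eta^\star$ as $a$ goes from $0$ to $\infty$. Put $q=R/\eta^\star$.

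Suppose that $n/N\to a$, that $G=G_0$, and that $v$ is uniform on the unit sphere. Let $m=\E[v|D_n]$, and let $v^1,v^2$ be independent draws from the posterior law of $v$. For each $\delta>0$ there exists $c>0$ such that, for large $n$,
\begin{equation}
\P\big(\,\big||m|^2-q\big|+|v^1\cdot m-q|+|v^1\cdot v^2-q|>\delta\big)\le e^{-cn}.
\label{eq:overlap}
\end{equation}
Moreover, the supremum of $\E(\hat v\cdot v)^2$ over unit vectors $\hat v$ computed from $D_n$ converges to $q$.
\end{prop}

Thus $R$ is the largest share of the liability variance that a score trained on the study can explain. When $P=K$, Equation \eqref{eq:R} is the fixed point equation of \citet{barbier} for a probit model with Gaussian effects. We need ascertainment and an exponential bound, so a direct proof is given in the Appendix. Deriving concentration from log-concavity, and identifying the limit by removing one observation, are ideas from the theory of spin glasses \citep{shcherbina,talagrand}.

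\subsection{Minimax rate}

Let $\gamma=1/2$ if $R\ge1/2$. If $R<1/2$, let
\begin{equation}
\gamma=\frac{\artanh\Big(\sqrt{(\eta^\star-R)(\eta^\star+R-2\eta^\star R)}\,\big/(1-R)\Big)}{2\,\artanh\sqrt{(\eta^\star-R)/(\eta^\star+R-2\eta^\star R)}}.
\label{eq:gamma}
\end{equation}
This defines a continuous function of $R\in(0,\eta^\star)$, and $0<\gamma<1/2$ when $R<1/2$.

\begin{theorem}
\label{th:rate}
Suppose that Assumption \ref{hyp3} holds and that $n/N\to a\in(0,\infty)$. Let $R$ solve \eqref{eq:R}.
\begin{enumerate}
\item[(i)] For all $\beta>0$ and $\eps\in(0,1)$, we have $\mathcal R_n(\eps)\ge n^{-\gamma-\beta}$ for large $n$.
\item[(ii)] For all $\beta>0$, there exists $\eps>0$ such that $\mathcal R_n(\eps)\le n^{-\gamma+\beta}$ for large $n$.
\item[(iii)] If $R>1/2$ and $\eps$ is small enough, then $cn^{-1/2}\le\mathcal R_n(\eps)\le Cn^{-1/2}$ for large $n$.
\end{enumerate}
\end{theorem}

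Since $R<\eta^\star$, a heritability of at most $1/2$ cannot be estimated at the parametric rate for any value of $a$. As $a\to\infty$, the exponent tends to $\min(\eta^\star,1/2)$.

The proof rests on four lemmas. When $R<1/2$, we use the notation
$$\lambda_-=1-q,\quad \lambda_+=\frac{1+q-2R}{1-2R},\quad d=\frac1{s^2},\quad d_\pm=d+\frac1{\lambda_\pm},\quad \bar d=\sqrt{d_+d_-}.$$
The map $\Theta(\zeta)=\bar d\,(1-\zeta)/(1+\zeta)$ sends the unit disc onto the right half-plane. Since $0<d<d_+<\bar d$, there are numbers $0<\rho<\zeta_0<1$ such that
$$\Theta(\zeta_0)=d,\qquad\Theta(\rho)=d_+,\qquad\Theta(-\rho)=d_-.$$
They satisfy $\log(1/\zeta_0)=2\artanh(d/\bar d)$ and $\log(1/\rho)=2\artanh\sqrt{d_+/d_-}$. Substituting
$$d_+=\frac{1-R}{(1-\eta^\star)(1+q-2R)},\qquad d_-=\frac{1-R}{(1-\eta^\star)(1-q)}$$
shows that $\gamma=\log\zeta_0/(2\log\rho)$. Therefore
\begin{equation}
\rho^{k_n}\asymp n^{-1/2}\quad\text{and}\quad\zeta_0^{k_n}\asymp n^{-\gamma},\qquad\text{where } k_n=\Big\lceil\frac{\log n}{2\log(1/\rho)}\Big\rceil.
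\label{eq:kn}
\end{equation}

The first lemma is general. It bounds the information in a whole sample by quantities that involve the score of one observation at a time.

\begin{lemma}
\label{lem:info}
Let $v$ be a latent variable whose law does not depend on $\theta\in[0,1]$. Given $v$, let the observations be independent with a common density $p_\theta(\cdot|v)$, which is affine in $\theta$ and satisfies $p_0/2\le p_\theta\le2p_0$. Let $\psi_k$ be the value of $\partial_\theta\log p_\theta(\cdot|v)$ at the $k$th observation, and put
$$\chi_k(\theta)=\E_\theta\big[(\E_\theta[\psi_k|D_k])^2\big].$$
Then, for all $n'>n$, the Fisher information of the marginal law of $D_n$ satisfies
$$J_n(\theta)\le\frac{n'^2}{n'-n}\max_{n<k\le n'}\chi_k(\theta).$$
\end{lemma}

The next two lemmas provide a perturbation of $G_0$ which changes the heritability but cannot be detected. Let $\Gamma^\star$ be the $2\times2$ matrix with diagonal entries $(\lambda_++\lambda_-)/2$ and off-diagonal entries $(\lambda_+-\lambda_-)/2$.

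\begin{lemma}
\label{lem:perturb}
Let $R<1/2$ and $\beta\in(0,1)$. There exist a neighborhood of $\Gamma^\star$, independent of $n$, and smooth odd functions $\Delta=\Delta^{(n)}$ vanishing at infinity, such that
$$\|\Delta'/G_0'\|_\infty\to0,\qquad \int x\Delta(x)\,dx\ge cn^{-\gamma-\beta},\qquad |\E[\Delta(X_1)\Delta(X_2)]|\le Cn^{-1-\beta}$$
for every centered Gaussian pair $(X_1,X_2)$ whose covariance lies in this neighborhood.
\end{lemma}

\begin{lemma}
\label{lem:chi}
In the setting of Lemma \ref{lem:perturb}, consider the model in which $v$ is uniform on the sphere and $T$ has distribution function $G_\theta=G_0+\theta\Delta$. For large $n$, we have $\chi_k(\theta)\le n^{-1-\beta/2}$ for all $\theta\in[0,1]$ and $n<k\le n+\lceil n/\log n\rceil$.
\end{lemma}

\begin{lemma}
\label{lem:upper}
Let $\beta>0$. For $\eps$ small enough, there is an estimator whose risk, uniformly in $G\in\mathcal G_\eps$ and $|v|=1$, is $O(n^{-\gamma+\beta})$ if $R<1/2$ and $O(n^{-1/2})$ if $R>1/2$.
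\end{lemma}

The lemmas are proved in Section \ref{sec:proof2}. Let us deduce Theorem \ref{th:rate} from them.

Suppose that $R<1/2$. Since $\Delta$ is odd, $G_\theta$ has the same prevalence and the same mean as $G_0$, and its variance is $s^2-2\theta\int x\Delta$. For large $n$, it follows that $G_1\in\mathcal G_\eps$ and $\eta(G_1)-\eta^\star\ge cn^{-\gamma-\beta}$. Let $\P_\theta$ be the law of $D_n$ under $G_\theta$ when $v$ is uniform. Lemmas \ref{lem:info} and \ref{lem:chi} give
\begin{equation}
\|\P_1-\P_0\|_{TV}\le\frac12\int_0^1\sqrt{J_n(\theta)}\,d\theta\le C(n^{-\beta/2}\log n)^{1/2}\to0.
\label{eq:TV}
\end{equation}
Le Cam's two point bound gives $\mathcal R_n(\eps)\ge cn^{-\gamma-\beta}$, which proves (i) in this case because $\beta$ is arbitrary.

For any $R$, fix $v$ and compare $G_0$ with $G_0+\Delta/\sqrt n$, where $\Delta$ is now a fixed smooth odd function with compact support and $\int x\Delta>0$. The chi-square divergence is $O(1/n)$ per observation, so $\mathcal R_n(\eps)\ge cn^{-1/2}$. This completes the lower bounds. The upper bounds are those of Lemma \ref{lem:upper} when $R\ne1/2$. When $R=1/2$, we discard a small fraction of the sample and use the continuity of $R$ and $\gamma$. This proves Theorem \ref{th:rate}.

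Equation \eqref{eq:TV} also applies to confidence intervals. If $R<1/2$, an interval with $95\%$ coverage for all $v$ and all $G\in\mathcal G_\eps$ contains both $\eta^\star$ and $\eta(G_1)$ with $\P_0$-probability at least $0.9-o(1)$. Its length is then at least $cn^{-\gamma-\beta}$, even though the environment is exactly Gaussian.

\subsection{Number of individuals required}

Under normality, \eqref{eq:b0} and Lemma \ref{lem:moments} show that $\hat b_2\cdot\hat b_3/\phi(t)^2$ is consistent as soon as $n\gg\sqrt N$. Without normality, the proportional regime is almost necessary.

\begin{theorem}
\label{th:size}
Under Assumption \ref{hyp3}, let $\eps\in(0,1)$, $n\to\infty$ and $N=N_n$. Then $\mathcal R_n(\eps)\to0$ if and only if $\limsup\log N/\log n\le1$.
\end{theorem}

The proof is in Section \ref{sec:proof3}.

\section{Numerical values}
\label{sec:num}

Table \ref{tab} evaluates \eqref{eq:gamma}. For a disease with heritability $0.25$ whose best score explains $10\%$ of the liability variance, the optimal rate is about $n^{-0.14}$, against $n^{-1/2}$ under normality.

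\begin{table}[h]
\centering
\caption{The exponent $\gamma$, to two decimals.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\eta^\star$ & $R=0.05$ & $R=0.1$ & $R=0.2$ & $R=0.4$ & $R\to\eta^\star$\\
\hline
0.25 & 0.10 & 0.14 & 0.21 & -- & 0.25\\
0.5 & 0.15 & 0.19 & 0.26 & 0.41 & 0.50\\
0.7 & 0.19 & 0.23 & 0.29 & 0.42 & 0.50\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

The heritability of a disease can be estimated from a case-control study without specifying the law of the environment. Unless the study can predict half of the liability variance, however, standard errors of order $n^{-1/2}$ depend on the Gaussian assumption. Departures from it that the data cannot detect move the heritability by a much larger amount.

Some limitations remain. We have assumed that the environment is additive and independent of the genotype, and that the prevalence and the population standardization are known. Theorems \ref{th:rate} and \ref{th:size} are proved for Gaussian genotypes only. When $R\le1/2$, the rate is determined up to factors $n^{o(1)}$, in the limit of small $\eps$. Finally, the estimator of Lemma \ref{lem:upper} is tuned to $\eta^\star$ and uses a posterior mean. A fast adaptive version, and a study of its behavior in finite samples, would be useful.

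\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:consistency}}
\label{sec:proof1}

\subsubsection{Proof of Lemma \ref{lem:moments}}

By \eqref{eq:sampling}, we have $|b|\le1$ and $\E\tilde Z_i\tilde Z_i'\preceq C\,{\rm Id}$. The covariance $\Sigma_j$ of $\hat b_j$ therefore satisfies $\Sigma_j\preceq(C/n){\rm Id}$, which gives the first two bounds. The third follows from $\Var(\hat b_2\cdot\hat b_3)=b'(\Sigma_2+\Sigma_3)b+{\rm tr}(\Sigma_2\Sigma_3)$.

\subsubsection{Proof of Lemma \ref{lem:lewbel}}

Since $|\1_{\{x>0\}}-\1_{\{x>U\}}|\le\1_{\{|U|\ge|x|\}}$, Equations \eqref{eq:sampling} and \eqref{eq:U} bound the second moment of each summand by $CV(f)$. The summand is thus integrable, and by Fubini's theorem its expectation is
$$\E\int f'(x)(\1_{\{x>0\}}-\1_{\{x>U\}})\,dx=\E f(U)-f(0).$$

\subsubsection{Proof of Lemma \ref{lem:clt}}

Bound the indicator of a quadrant from above and below by functions smoothed at scale $\sigma$, whose third derivatives are $O(\sigma^{-3})$. Replacing the coordinates of $Z$ by Gaussian ones, one at a time, changes their expectations by at most $C\sigma^{-3}\sum_k(|h_k|+|h_k'|)^3\le C\delta\sigma^{-3}$. For Gaussian genotypes the smoothing costs $C\sigma$. The choice $\sigma=\delta^{1/4}$ proves the first claim.

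Write $Z^{(k)}$ for the $k$th coordinate of $Z$. By independence,
$$b_k=\Epop\big[Z^{(k)}\big(\1_{\{Z\cdot v>T\}}-\1_{\{Z\cdot v-v_kZ^{(k)}>T\}}\big)\big].$$
Given $Z^{(k)}$ and $T$, the first claim shows that the two indicators differ with probability at most $C(|v_kZ^{(k)}|+N^{-\alpha/4})$. Hence $\|b\|_\infty\le CN^{-\alpha/4}$.

Suppose that $|b-b_0v|\ge c$ along a subsequence, and let $h=(b-b_0v)/|b-b_0v|$. Then $\|h\|_\infty\to0$. The first claim and $\Epop(Z\cdot h)^2=1$ imply that $h\cdot b=\Epop[(Z\cdot h)\1_{\{Z\cdot v>T\}}]$ differs by $o(1)$ from its Gaussian value $b_0\,h\cdot v$. This contradicts $h\cdot(b-b_0v)\ge c$.

\subsubsection{End of the proof}

The laws of $T$ are tight. Hence $b_0\ge c$ and, by Lemma \ref{lem:clt}, $K$ stays away from $0$ and $1$. Lemmas \ref{lem:moments} and \ref{lem:clt} give $|\hat b_1|=O_p(1)$ and $v\cdot\hat b_1=b_0+o_p(1)$. Thus $\omega>0$ with probability tending to one, and $1/\omega=O_p(1)$. The same lemmas give
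$$\hat\omega=\hat v\cdot b/|b|+o_p(1)=\omega+o_p(1).$$
Moreover $\E\sum_k(\hat b_{1,k}-b_k)^4\le CN/n^2$. So there is $\alpha'>0$ such that $\|\hat v\|_\infty\le N^{-\alpha'}$ with probability tending to one.

Condition on group $I_1$, on the event where this bound holds and $\omega$ exceeds a fixed positive constant. For $f=f_n$ or $f_n^2$, the function $f'/\phi$ has compact support, and its supremum and total variation are $n^{o(1)}$. The variance of $\hat\Lambda(f)$ is therefore at most $n^{-1+o(1)}$. Conditioning on $T$, integrating by parts and using Lemma \ref{lem:clt}, we see that its expectation differs by $o(1)$ from the Gaussian value. That value is $\E f(U)$ by Lemma \ref{lem:lewbel}. Since $U^2$ is uniformly integrable, $\E f_n(U)^j=\E U^j+o(1)$ for $j=1,2$. Equation \eqref{eq:U} now gives $\hat\eta=\eta(G)+o_p(1)$.

We turn to PCGC. The average of $\tilde Z_i\cdot\tilde Z_j$ over $i\ne j$ has expectation $|b|^2=b_0^2+o(1)$ and, as in Lemma \ref{lem:moments}, variance $O(1/n+N/n^2)$. Next,
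$$\E Z_1Z_1'-{\rm Id}=(\pi(1)-\pi(0))\,\Epop[Y(ZZ'-{\rm Id})]$$
has a bounded Frobenius norm by Bessel's inequality, so $\E(Z_1\cdot Z_2)^2/N\to1$. Since $\E(Z_1\cdot Z_2)^4\le CN^2$, the average of $(Z_i\cdot Z_j)^2/N$ over $i\neq j$ has variance $O(1/n)$. This proves the second claim.

\subsection{Proof of Theorem \ref{th:rate}}
\label{sec:proof2}

\subsubsection{Proof of Lemma \ref{lem:info}}

The score of $D_k$ is $\Psi_k=\E[\psi_1+\dots+\psi_k|D_k]$. Since $\E[\psi_k|v,D_{k-1}]=0$, the sequence $(\Psi_k)$ is a martingale and $\E[\psi_k\Psi_{k-1}]=0$. In particular $J_k-J_{k-1}=\E(\Psi_k-\Psi_{k-1})^2$. By exchangeability and the Cauchy-Schwarz inequality,
$$J_k=k\,\E[\psi_k\Psi_k]=k\,\E\big[\E[\psi_k|D_k]\,(\Psi_k-\Psi_{k-1})\big]\le k\sqrt{\chi_k\,(J_k-J_{k-1})}.$$
We may assume that $J_n>0$. For $k>n$, we get
$$\frac1{J_{k-1}}-\frac1{J_k}\ge\frac{J_k-J_{k-1}}{J_k^2}\ge\frac1{k^2\chi_k}.$$
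Summing gives $1/J_n\ge\sum_{n<k\le n'}1/(k^2\chi_k)$, which implies the lemma.

\subsubsection{Proof of Lemma \ref{lem:perturb}}

We use Hermite functions with a Gaussian weight, as in lower bounds for normal mixtures \citep{kim}, with a scale adapted to $\Gamma^\star$. Let $A(\zeta)=d+\Theta(\zeta)$, and define real odd functions $\Delta_k$ by
$$\sum_{k\ge0}\Delta_k(x)\zeta^k=(1+\zeta)^{-3/2}\,x\,e^{-A(\zeta)x^2/2},\qquad|\zeta|<1.$$
Put $r=\rho^\beta$. On the circle $|\zeta|=r$ we have ${\rm Re}\,A\ge d+c$, while $G_0'(x)$ is proportional to $e^{-d(x-\mu)^2/2}$. Cauchy's inequality gives
\begin{equation}
|\Delta_k|+|\Delta_k'|\le Cr^{-k}G_0'.
\label{eq:p1}
\end{equation}
Since $(1+\zeta)A(\zeta)=(d+\bar d)(1-\zeta_0\zeta)$, we have
$$\sum_k\zeta^k\int x\Delta_k(x)\,dx=\sqrt{2\pi}\,(d+\bar d)^{-3/2}(1-\zeta_0\zeta)^{-3/2},$$
and hence
\begin{equation}
\int x\Delta_k(x)\,dx\ge c\,\zeta_0^k.
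\label{eq:p2}
\end{equation}

Let $(X_1,X_2)\sim\mathcal N(0,\Gamma)$. A Gaussian integral gives, near the origin,
$$\sum_{j,k}\E[\Delta_j(X_1)\Delta_k(X_2)]\,\zeta_1^j\zeta_2^k=\Gamma_{12}\,Q_\Gamma(\zeta_1,\zeta_2)^{-3/2},$$
where
$$Q_\Gamma=(1+\zeta_1)(1+\zeta_2)\big[1+\Gamma_{11}A(\zeta_1)+\Gamma_{22}A(\zeta_2)+A(\zeta_1)A(\zeta_2)\det\Gamma\big].$$
This is a polynomial of degree at most one in each variable, with coefficients continuous in $\Gamma$. Expanding at $\Gamma^\star$, we find
$$\frac{Q_{\Gamma^\star}}{\lambda_+\lambda_-}=(d_++\bar d)(d_-+\bar d)+(d_+d_--\bar d^{\,2})(\zeta_1+\zeta_2)+(d_+-\bar d)(d_--\bar d)\zeta_1\zeta_2.$$
By the definitions of $\bar d$ and $\rho$, this is a positive multiple of $1-\rho^2\zeta_1\zeta_2$. For $\Gamma$ in a neighborhood of $\Gamma^\star$, $|Q_\Gamma|$ is therefore bounded away from zero on $\{|\zeta_1|,|\zeta_2|\le r/\rho\}$, and $Q_\Gamma^{-3/2}$ extends holomorphically to this set. By Cauchy's inequality,
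\begin{equation}
|\E[\Delta_k(X_1)\Delta_k(X_2)]|\le C(\rho/r)^{2k}.
\label{eq:p3}
\end{equation}
Take $\Delta=r^{2k_n}\Delta_{k_n}$. Since $r^{2k_n}\asymp n^{-\beta}$, the lemma follows from \eqref{eq:kn} and \eqref{eq:p1}--\eqref{eq:p3}.

\subsubsection{Proof of Lemma \ref{lem:chi}}

Put $L_\theta(1,x)=G_\theta(x)$ and $L_\theta(0,x)=1-G_\theta(x)$. Given $v$, an observation $(z,y)$ has density $\pi(y)L_\theta(y,z\cdot v)$ with respect to the product of the standard Gaussian and counting measures. Lemma \ref{lem:perturb} implies that $|\Delta(x)|/L_0(y,x)\to0$ uniformly in $x$ and $y$.

Let $\Pi$ be the posterior law of $v$ given $D_{k-1}$ in model $\theta$. Let $\langle\cdot\rangle$ denote the average over independent draws $v^1,v^2,\dots$ from $\Pi$. By Bayes' formula,
\begin{equation}
\chi_k(\theta)=\sum_{y=0,1}\pi(y)\,\E\left[\frac{\langle\Delta(Z\cdot v^1)\rangle^2}{\langle L_\theta(y,Z\cdot v^1)\rangle}\right],
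\label{eq:chi}
\end{equation}
where $Z\sim\mathcal N(0,{\rm Id})$ is independent of the data. For large $n$, the ratio is at most $1$.

\medskip\noindent\emph{Step 1: typical pairs.}
Let $m$ be the posterior mean given $D_{k-1}$ computed in model $0$, and let $w=m/|m|$. Fix a small $\delta>0$. Call a pair $(v^1,v^2)$ typical if
$$|v^1\cdot v^2-q|\le\delta\qquad\text{and}\qquad|v^j\cdot w-\sqrt q|\le\delta\quad(j=1,2).$$
The law of $(D_{k-1},v^1,v^2)$ in model $\theta$ has a density at most $e^{o(n)}$ with respect to its law in model $0$. By Proposition \ref{prop:score}, applied to the worst $k$ for each $n$, the pair is atypical with probability at most $e^{-cn}$. By Markov's inequality, with a smaller $c$, the conditional probability of an atypical pair is at most $e^{-cn}$ outside a set of data of probability $e^{-cn}$. We fix data outside this set.

\medskip\noindent\emph{Step 2: the denominator.}
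Put $S=Z\cdot w$ and
$$\kappa=\frac{q}{s^2+1-q}=\frac R{1-R}<1.$$
We claim that, for large $n$, outside a set of $Z$ of probability $Cn^{-2}$,
\begin{equation}
\langle L_\theta(y,Z\cdot v^1)\rangle\ge n^{-C\sqrt\delta}\,e^{-\kappa S^2/2},
\label{eq:denom}
\end{equation}
where $C$ does not depend on $\delta$. We treat $y=1$; the case $y=0$ follows by changing signs. Since $\P(|S|>2\sqrt{\log n})\le2n^{-2}$, we may condition on a value of $S$ with $|S|\le2\sqrt{\log n}$.

Let $X(v)$ be the variable $Z\cdot(v-(v\cdot w)w)$ divided by its standard deviation. This Gaussian process is independent of $S$, and its correlation on typical pairs is at most $\delta'=C\delta$. Set
$$h=\frac{\sqrt{q(1-q)}\,|S|}{s^2+1-q},\qquad h'=\frac{h+2\sqrt{\delta'\log n}}{\sqrt{1-\delta'}},\qquad M=\Big\lceil\frac{2\log n}{\Phi(-h')}\Big\rceil.$$
Then $M\le n^{C\sqrt\delta}e^{h^2/2}\le n^C$. All pairs among $v^1,\dots,v^M$ are typical, except with probability $M^2e^{-cn}$. In that case Slepian's inequality gives, for independent standard Gaussian variables $\xi_0,\dots,\xi_M$,
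\begin{align*}
\P\big(\max_jX(v^j)\le h\big)&\le\P\big(\sqrt{\delta'}\,\xi_0+\sqrt{1-\delta'}\max_{j\ge1}\xi_j\le h\big)\\
&\le\P(\xi_0\le-2\sqrt{\log n})+(1-\Phi(-h'))^M\le2n^{-2}.
\end{align*}
If $Z$ is such that $\Pi(X>h)<1/(2M)$, then $\max_jX(v^j)\le h$ with conditional probability at least $1/2$. Hence $\Pi(X>h)\ge1/(2M)$ outside a set of $Z$ of probability $5n^{-2}$.

Removing the vectors with $|v\cdot w-\sqrt q|>\delta$ leaves a set of posterior mass at least $1/(4M)$. On this set,
$$Z\cdot v\ge-\sqrt q\,|S|+\sqrt{1-q}\,h-C\delta\sqrt{\log n}=-\frac{s^2\sqrt q\,|S|}{s^2+1-q}-C\delta\sqrt{\log n}.$$
Since $L_\theta(1,x)\ge\frac12\Phi((x-\mu)/s)$, we have on the same set
$$L_\theta(1,Z\cdot v)\ge n^{-C\delta}\exp\Big(-\frac{s^2qS^2}{2(s^2+1-q)^2}\Big).$$
The identity $h^2+s^2qS^2/(s^2+1-q)^2=\kappa S^2$ now gives \eqref{eq:denom}.

\medskip\noindent\emph{Step 3: the numerator.}
By \eqref{eq:chi} and \eqref{eq:denom},
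$$\chi_k(\theta)\le Cn^{-2}+Cn^{C\sqrt\delta}\,\E\Big\langle\E_Z\big[\Delta(Z\cdot v^1)\Delta(Z\cdot v^2)\,e^{\kappa S^2/2}\big]\Big\rangle.$$
The inner expectation equals $(1-\kappa)^{-1/2}\E[\Delta(X_1)\Delta(X_2)]$ for a centered Gaussian pair with covariance
$$\Gamma_{ij}=v^i\cdot v^j+\frac{R}{1-2R}\,(v^i\cdot w)(v^j\cdot w).$$
On typical pairs, $\Gamma=\Gamma^\star+O(\delta)$, so Lemma \ref{lem:perturb} applies when $\delta$ is small. Atypical pairs make an exponentially small contribution because $|\Delta|\le1$. Thus $\chi_k(\theta)\le Cn^{-2}+Cn^{-1-\beta+C\sqrt\delta}$, and it remains to take $\delta$ small enough.

\subsubsection{Proof of Lemma \ref{lem:upper}}

\noindent\emph{Step 1: the score.}
Let $\delta>0$ be small and $\Omega=[\sqrt{q-\delta},\sqrt{q+\delta}]$. Put $\lfloor\sigma n\rfloor$ individuals in each of $I_2,I_3,I_4$ and the others in $I_1$. In \eqref{eq:score}, replace $\hat v$ by $m/|m|$, where $m$ is the posterior mean computed from $I_1$ under $G_0$ and the uniform prior.

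By rotation invariance, the law of $\omega=\hat v\cdot v$ does not depend on $v$. By Proposition \ref{prop:score}, we can fix $\sigma$ so small that $\P(\omega\notin\Omega)\le e^{-cn}$ under $G_0$. The likelihood ratio of any $G\in\mathcal G_\eps$ is at most $(1+\eps)^n$. For small $\eps$, the same bound therefore holds under $G$ with a smaller $c$. We condition on $I_1$ and assume that $\omega\in\Omega$.

Let $\tilde\omega$ be the projection of $\hat\omega$ on $\Omega$. Since $b_0\ge c$ on $\mathcal G_\eps$, \eqref{eq:b0} and Lemma \ref{lem:moments} give
\begin{equation}
\E|\tilde\omega-\omega|\le C\,\E\big[|\hat v\cdot\hat b_2-b_0\omega|+|\hat b_2\cdot\hat b_3-b_0^2|\big]\le Cn^{-1/2}.
\label{eq:omega}
\end{equation}
Since $dG/dG_0\le2$, we also have
\begin{equation}
\P(|U|\ge|x|)\le Ce^{-\kappa_\omega x^2/2+C|x|},\qquad \kappa_\omega=\frac{\omega^2}{s^2+1-\omega^2}=\frac R{1-R}+O(\delta).
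\label{eq:tail}
\end{equation}

If $R>1/2$, choose $\delta$ so that $\kappa_\omega>1$ on $\Omega$. Then $V(f)\le C$ for $f(x)=x$ and $f(x)=x^2$. Use \eqref{eq:estimator} with $\tilde\omega$ in place of $\hat\omega$ and without the truncation $f_n$. By \eqref{eq:U}, \eqref{eq:omega} and Lemma \ref{lem:lewbel}, its risk is $O(n^{-1/2})$. From now on, $R<1/2$.

\medskip\noindent\emph{Step 2: quantities that can be estimated at the parametric rate.}
For $j=0,1$, let $M_j(A)=\E[T^je^{-AT^2/2}]$. These functions are holomorphic on $\{{\rm Re}\,A>-d\}$ and bounded on its compact subsets, uniformly over $\mathcal G_\eps$. When ${\rm Re}(1-(1-\omega^2)A)>0$, define
$$f_{j,A,\omega}(x)=\frac{(\omega x)^j\,e^{-Bx^2/2}}{(1-(1-\omega^2)A)^{j+1/2}},\qquad B=B(A,\omega)=\frac{\omega^2A}{1-(1-\omega^2)A}.$$
Integrating over $\xi$ in \eqref{eq:U} gives $\E[f_{j,A,\omega}(U)|T]=T^je^{-AT^2/2}$.

The map $\zeta\mapsto\Theta(\zeta)-d$ sends $\{|\zeta|<\rho\}$ onto the open disc with diameter $[1/\lambda_+,1/\lambda_-]$. On this disc ${\rm Re}(1-\lambda_-A)>0$, and $B(\cdot,\sqrt q)$ sends it onto the half-plane
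$${\rm Re}\,B>\frac q{\lambda_+-\lambda_-}=\frac12\Big(1-\frac R{1-R}\Big)>0.$$
Fix $r\in(\zeta_0,1)$, and let $A=\Theta(\zeta)-d$ with $|\zeta|=r\rho$. By compactness, we can choose $\delta$ so small that, for all $\omega,\omega'\in\Omega$,
$${\rm Re}(1-(1-\omega'^2)A)\ge c,\qquad 2\,{\rm Re}\,B(A,\omega')\ge1-\kappa_\omega+c\ge c.$$
Then $V(f_{j,A,\omega'})\le C$ by \eqref{eq:tail}, and $\partial_{\omega'}f_{j,A,\omega'}$ is uniformly bounded. Since $\tilde\omega$ is independent of $I_4$, Lemma \ref{lem:lewbel} and \eqref{eq:omega} give
\begin{equation}
\E|\hat\Lambda(f_{j,A,\tilde\omega})-M_j(A)|\le Cn^{-1/2}.
\label{eq:circle}
\end{equation}

\medskip\noindent\emph{Step 3: extrapolation to $A=0$.}
We use a truncated power series, as in stable analytic continuation \citep{demanet}; see \citet{polyanskiy} for a related use of complex analysis in minimax estimation. Write
$$F_j(\zeta)=M_j(\Theta(\zeta)-d)=\sum_{k\ge0}a_{jk}\zeta^k,\qquad|\zeta|<1.$$
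Then $|a_{jk}|\le Cr^{-k}$, and
\begin{equation}
\E T=F_1(\zeta_0),\qquad \E T^2=-2F_0'(\zeta_0)/\Theta'(\zeta_0).
\label{eq:target}
\end{equation}
Define
$$\hat a_{jk}=\frac1{2\pi i}\oint_{|\zeta|=r\rho}\hat\Lambda(f_{j,\Theta(\zeta)-d,\tilde\omega})\,\frac{d\zeta}{\zeta^{k+1}},\qquad \hat F_j(\zeta)=\sum_{k\le k_n}\hat a_{jk}\zeta^k.$$
By \eqref{eq:circle}, $\E|\hat a_{jk}-a_{jk}|\le Cn^{-1/2}(r\rho)^{-k}$. Replace $F_j$ by $\hat F_j$ in \eqref{eq:target} and take real parts. Since $r\rho<\zeta_0<r$, both moments are estimated with an expected error of at most
$$Ck_n\Big[n^{-1/2}\Big(\frac{\zeta_0}{r\rho}\Big)^{k_n}+\Big(\frac{\zeta_0}r\Big)^{k_n}\Big]\le Ck_n\,r^{-k_n}\,n^{-\gamma},$$
by \eqref{eq:kn}. This is $O(n^{-\gamma+\beta})$ if $r$ is close enough to $1$. The parameters are chosen in the order $r,\delta,\sigma,\eps$.

Finally, substitute the positive part of the estimated variance in \eqref{eq:model}. The resulting estimator lies in $[0,1]$ and $\E T$ is bounded on $\mathcal G_\eps$. Its error is therefore at most a constant times the sum of the errors on the two moments.

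\subsection{Proof of Theorem \ref{th:size}}
\label{sec:proof3}

Let $(h_k)$ be the orthonormal Hermite polynomials, and put $c_k(f)=\int fh_k\phi$. For a standard Gaussian pair with correlation $\omega$, we have $\E[h_j(X_1)h_k(X_2)]=\omega^k\1_{\{j=k\}}$.

Suppose first that $Q=1+N/n$ is $n^{o(1)}$, and use the score \eqref{eq:score}. Uniformly in $v$ and $G\in\mathcal G_\eps$, Lemma \ref{lem:moments} gives $1/\omega=O_p(\sqrt Q)$ and $\hat\omega-\omega=O_p(\sqrt{Q/n})$. Given $I_1$, the average of $Y_ih_k(S_i)/\pi(1)$ over $I_4$ has expectation $\omega^kc_k(G)$ and variance $O(1/n)$. Dividing it by $\hat\omega^k$ gives a uniformly consistent estimator $\hat c_k$ of $c_k(G)$, for each fixed $k$.

The set $\mathcal G_\eps$ is compact for the weak-$*$ topology on the densities $dG/dG_0$. The functionals $\eta$ and $c_k$ are continuous on it, and the $c_k$ separate its points. Hence $\eta$ is uniformly continuous for the metric $\sum_k2^{-k}(1\wedge|c_k(G)-c_k(\tilde G)|)$. If $\hat G\in\mathcal G_\eps$ is closest to $(\hat c_k)$ in this metric, then $\eta(\hat G)$ is uniformly consistent.

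Conversely, suppose that $N\ge n^{1+\beta}$ along a subsequence, with $\beta>0$, and fix an integer $J>4/\beta$. On $(0,1)$, the function $x$ is not a linear combination of the $h_k\phi$ with $k<J$. So there is a smooth odd $\Delta$, supported in $[-1,1]$, with $c_k(\Delta)=0$ for $k<J$ and $\int x\Delta>0$. After multiplying $\Delta$ by a small constant, $G_1=G_0+\Delta$ belongs to $\mathcal G_\eps$, and $\eta(G_1)\neq\eta^\star$.

Let $v$ be uniform, and change the observations from $G_0$ to $G_1$ one at a time. At each step, let $\langle\cdot\rangle$ be the posterior average given the other $n-1$ observations, and let $Z$ be an independent standard Gaussian vector. The total variation distance for this step is at most
$$C\,\E|\langle\Delta(Z\cdot v^1)\rangle|\le C\Big(\E\sum_{k\ge J}c_k(\Delta)^2(v^1\cdot v^2)^k\Big)^{1/2}\le C\big(\E|v\cdot v^1|^J\big)^{1/2}.$$
Given $v$, the density of these observations is at most $C^n$ times a probability density that does not depend on $v$. The bound on the measure of a spherical cap then gives $\P(|v\cdot v^1|>x)\le2C^ne^{-Nx^2/2}$, so $\E|v\cdot v^1|^J\le C(n/N)^{J/2}$. The total variation distance between the two mixtures is therefore at most $Cn^{1-\beta J/4}\to0$. Hence $\mathcal R_n(\eps)$ does not tend to zero.

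\appendix
\section{Appendix: proof of Proposition \ref{prop:score}}

\subsection{Solutions of Equation \eqref{eq:R}}

The function $H$ is convex, with $0<H'<1$ and $H(x)>x_+$ \citep{sampford}. Let $k(x)=\pi(1)H(x)+\pi(0)H(-x)$ and $M(R)=\E k(X)$, with $X$ as in \eqref{eq:R}. Then
$$M'(R)=-\frac t{2\sqrt{1-R}}\,\E k'(X)+\frac1{2\sqrt R}\,\E[\xi k'(X)].$$
By Assumption \ref{hyp3}, $t\ge0$ and $\pi(1)\ge\pi(0)$. So $k$ is the sum of a nondecreasing function and an even convex function, and $\E k'(X)\ge0$. Moreover $\E[\xi k'(X)]\le(\pi(1)+\pi(0))\E\xi_+$, and
$$M(R)\ge(\pi(1)-\pi(0))\,\E X_++\pi(0)\,\E|X|\ge\sqrt R\,(\pi(1)+\pi(0))\,\E\xi_+.$$
Thus $RM'\le M/2$, and $R/M(R)$ is increasing. The function $\sqrt{1-R}/(\eta^\star-R)$ is also increasing. Equation \eqref{eq:R} therefore expresses $a$ as a continuous increasing function of $R$, which maps $(0,\eta^\star)$ onto $(0,\infty)$.

\subsection{Concentration}

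We use two standard facts \citep{ledoux}.
\begin{itemize}
\item Suppose that a random vector $x$ has density $e^{-W}$ with $\nabla^2W\succeq N\,{\rm Id}$. Then $\P(|w\cdot(x-\E x)|>\delta)\le2e^{-N\delta^2/2}$ for all $|w|\le1$.
\item Suppose that an event has probability at least $1/3$ under a product of $n$ probability measures. Then, for fixed $\beta>0$ and large $n$, the points at Hamming distance more than $\beta n$ from it have probability at most $e^{-cn}$.
\end{itemize}

Let $L(1,x)=\Phi((x-\mu)/s)$ and $L(0,x)=1-L(1,x)$. For $I\subset\{1,\dots,n\}$ and $x\in\rset^N$, put $\ell_I(x)=\prod_{i\in I}L(Y_i,Z_i\cdot x)$, and write $\ell$ when $I$ is the whole sample. With $dv$ the uniform probability on the sphere, the posterior is $\Pi(dv)=\ell(v)dv/\mathcal Z$, where $\mathcal Z=\int\ell(v)dv$. We compare it with log-concave measures on $\rset^N$.

Let $p_r(y)=\E L(y,r\xi)$. Then $p_r(1)=\Phi(-t_r)$ with $t_r=\mu/\sqrt{s^2+r^2}$, so $p_r(y)$ is bounded below uniformly in $r$. Put $h(r)=P\log p_r(1)+(1-P)\log p_r(0)$. As a function of $t_r$, this is concave, with derivative $-\phi(t)(\pi(1)-\pi(0))\le0$ at $t_1=t$. Also $t_r$ is a convex nonincreasing function of $r^2$. Hence there is $C_0\ge0$ such that
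\begin{equation}
h(r)-h(1)\le C_0(r^2-1)\qquad\text{for all }r>0.
\label{eq:tangent}
\end{equation}
Let $\nu_I$ be the probability on $\rset^N$ with density proportional to $e^{-(N/2+nC_0)|x|^2}\ell_I(x)$, and let $m_I$ be its mean. Since $L(y,\cdot)$ is log-concave, the first fact applies to $\nu_I$. In polar coordinates, its normalizing constant can be taken as
$$\mathcal W_I=\int_0^\infty r^{N-1}e^{-(N/2+nC_0)(r^2-1)}\int\ell_I(rv)\,dv\,dr.$$

Given the labels, the genotypes have density $\mathcal Z/\prod_ip_1(Y_i)$ with respect to the standard Gaussian measure. Suppose that $|I|\ge(1-\beta)n$ and that the proportion of cases is within $\beta$ of $P$. By \eqref{eq:tangent},
\begin{align*}
\E\Big[\frac{\mathcal W_I}{\mathcal Z}\,\Big|\,Y_1,\dots,Y_n\Big]&=\int_0^\infty r^{N-1}e^{-(N/2+nC_0)(r^2-1)}\,\frac{\prod_{i\in I}p_r(Y_i)}{\prod_{i\le n}p_1(Y_i)}\,dr\\
&\le e^{C\beta n}\int_0^\infty r^{N-1}e^{-N(r^2-1)/2}\,dr\le Ce^{C\beta n}.
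\end{align*}
Fix $\delta>0$, and let $\mathcal A$ be the event
$$\sum_i|Z_i|^2\le2nN\qquad\text{and}\qquad\mathcal W_I\le e^{N\delta^2/8}\mathcal Z\quad\text{for all }|I|\ge(1-\beta)n.$$
There are at most $(e/\beta)^{\beta n}$ such sets $I$. For $\beta$ small enough, Markov's inequality and a union bound, together with binomial and chi-square tail bounds, give $\P(\mathcal A^c)\le e^{-cn}$.

We have $L\le1$ and $|\partial_x\log L(y,x)|\le C(1+|x|)$. On $\mathcal A$, it follows that $\ell_I(rv)\ge\ell(rv)\ge c\,\ell(v)$ for $1\le r\le1+n^{-2}$. Thus, for every measurable subset $E$ of the sphere,
$$\Pi(E)\le Cn^2e^{N\delta^2/8}\,\nu_I\{rv:\ v\in E,\ 1\le r\le1+n^{-2}\}.$$
By the first fact, $\Pi(|w\cdot(v-m_I)|>2\delta)\le e^{-cn}$ for all $|w|\le1$. Since $|v|=1$, we deduce that on $\mathcal A$, for large $n$,
\begin{equation}
|m-m_I|\le3\delta,\qquad\sup_{|w|\le1}\Pi(|w\cdot(v-m)|>5\delta)\le e^{-cn}.
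\label{eq:quenched}
\end{equation}

Two data sets in $\mathcal A$ that differ in at most $\beta n$ observations share one of the measures $\nu_I$. Their posterior means are therefore within $6\delta$ of each other. The observations are independent given $v$, and the joint law of $(|m|,\1_{\mathcal A})$ does not depend on $v$. Let $q_n$ be a median of $|m|^2$. The second fact, applied to $\mathcal A\cap\{|m|^2\le q_n\}$ and $\mathcal A\cap\{|m|^2\ge q_n\}$, gives
$$\P\big(\big||m|-\sqrt{q_n}\big|>6\delta\big)\le e^{-cn}.$$
Now use \eqref{eq:quenched} with $w=m$ and with $w=v^1$. Since $\delta$ is arbitrary, this proves \eqref{eq:overlap} with $q_n$ in place of $q$. Equation \eqref{eq:quenched} also gives $\sup_{\hat v}\E(\hat v\cdot v)^2=q_n+o(1)$.

\subsection{Identification of the limit}

It remains to show that any limit point $\bar q$ of $(q_n)$ equals $q$. We work along a subsequence converging to $\bar q$. Let $\langle\cdot\rangle$ be the posterior average, $P_v={\rm Id}-vv'$, and $g_i(v)=(\partial_x\log L)(Y_i,Z_i\cdot v)$. Integration by parts on the sphere gives
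$$(N-1)\,m=\sum_i\langle g_i(v^1)P_{v^1}Z_i\rangle.$$
Take the scalar product with $m$, and use the fact that $(D_n,v^1)$ and $(D_n,v)$ have the same law:
$$(N-1)\,\E|m|^2=n\,\E[g_n(v)\,m\cdot P_vZ_n].$$
Given $v$, $Y_n$, $Z_n\cdot v$ and $D_{n-1}$, the vector $P_vZ_n$ is standard Gaussian on $v^\perp$. The Jacobian of $m$ with respect to $Z_n$ is $\langle g_n(v^1)(v^1-m)(v^1)'\rangle$. Gaussian integration by parts yields
$$(N-1)\,\E|m|^2=n\,\E\big[g_n(v)\,g_n(v^1)\;v^1\cdot P_v(v^1-m)\big].$$
The last factor equals $1-v^1\cdot m-(v^1\cdot v)(v^1\cdot v-m\cdot v)$. It is bounded and converges in probability to $1-\bar q$. The variables $g_n(v)$ and $g_n(v^1)$ have the same fixed law, with finite moments. Hence
\begin{equation}
\bar q=a(1-\bar q)\,\E\langle g_n(v^1)\rangle^2+o(1).
\label{eq:fixed}
\end{equation}

Let $\langle\cdot\rangle_-$ and $m_-$ refer to the posterior given $D_{n-1}$, and let $Z$ be an independent standard Gaussian vector. By Bayes' formula,
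$$\E\langle g_n(v^1)\rangle^2=\sum_y\pi(y)\,\E\,\frac{\langle\partial_xL(y,Z\cdot v^1)\rangle_-^2}{\langle L(y,Z\cdot v^1)\rangle_-}.$$
The ratio is bounded, by the Cauchy-Schwarz inequality and the boundedness of $\phi^2/\Phi$. Bayes' formula also gives
$$\E|m-m_-|=\sum_y\pi(y)\,\E\big|\langle(v^1-m_-)L(y,Z\cdot v^1)\rangle_-\big|\le C\big(\E\langle|(v^1-m_-)\cdot(v^2-m_-)|\rangle_-\big)^{1/2}.$$
This tends to zero by the concentration result for $n-1$ observations. So under $\langle\cdot\rangle_-$ the scalar products $|m_-|^2$, $v^1\cdot m_-$ and $v^1\cdot v^2$ converge to the same limit $\bar q$.

For a bounded continuous function $F$, it follows that
$$\langle F(Z\cdot v^1)\rangle_--\E_\xi F(Z\cdot m_-+\sqrt{1-\bar q}\,\xi)\to0\quad\text{in }L^2.$$
Indeed, after expanding the square, each of the three expectations converges to $\E[F(X_1)F(X_2)]$ for a standard Gaussian pair with correlation $\bar q$. Apply this to $L(y,\cdot)$ and $\partial_xL(y,\cdot)$. With $\bar R=\eta^\star\bar q$ and $V=(t-\sqrt{\bar R}\,\xi)/\sqrt{1-\bar R}$, bounded convergence gives
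$$\E\langle g_n(v^1)\rangle^2\to\frac{\eta^\star}{1-\bar R}\,\E[\phi(V)k(V)]=\frac{\eta^\star\phi(t)}{\sqrt{1-\bar R}}\,M(\bar R).$$
The last equality holds because $\phi$ times the density of $V$ is $\sqrt{1-\bar R}\,\phi(t)$ times the density of $\mathcal N(t\sqrt{1-\bar R},\bar R)$; it is immediate if $\bar R=0$. The limit is positive and finite, so \eqref{eq:fixed} implies that $0<\bar q<1$ and that $\bar R$ solves \eqref{eq:R}. Thus $\bar q=q$, which completes the proof.

\end{document}
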